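# The value of knowing the causal direction when merging predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is gained by knowing whether the features of several predictors are causes or effects of their common target. We compare independent causes with conditionally independent effects on the same data, and score a merged predictor by the reduction in log loss that it guarantees. For a target with $K$ classes, we prove that the causal direction is always at least as favourable as the anticausal one, and that its largest possible advantage is a factor $\Theta(\log K)$. This holds for any number of predictors, any feature spaces and any class probabilities. If the direction is unknown, naive Bayes is minimax optimal. If each feature has its own unknown direction, one explicit rule is within $O(\log K)$ of the best method that knows the graph. The main step is a dimension-free inequality for additive logistic models with independent covariates: the joint information about the target is at most $C\log K$ times the sum of the individual informations.

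## 1 Introduction

Predictors of one target are often trained on separate datasets, each with its own features. A modeller who wants to merge them knows how each feature relates to the target, but has never seen the features together. Many joint distributions fit such data, and causal assumptions are one way to narrow them down.

Garrido Mejia, Blöbaum, Schölkopf and Janzing [1] showed that the assumed direction changes the merged predictor. They considered a binary target, two continuous features and constraints on the first two moments, and merged by Causal Maximum Entropy (CMAXENT) [2, 3]. When the covariance of the features is unobserved, the two directions give different decision boundaries. They expected similar asymmetries for every merging method that can use causal information, in line with those known for other learning tasks [4].

What is this causal information worth? A different predictor need not be a much better one, and an effect seen for one method might disappear for another. We therefore ask for the best performance that *any* method can guarantee under each assumption, and for the cost of not knowing which assumption holds.

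Under log loss, the best guarantee over a convex set of distributions with a fixed target marginal is the smallest mutual information in that set [5, 6, 7]; see [8] for other losses. This identifies the optimal predictor but does not tell us how good it is. For independent causes, one bound is standard: the joint information is at least the sum $S$ of the individual informations. Such inequalities are used in [9, 10]. No converse holds for an arbitrary mechanism, as parity shows. Our question is whether the marginals can *force* the joint information to be much larger than $S$.

The closest result we know is the theorem of Gotsman and Linial [11] that a halfspace on the uniform Boolean cube has at least half of its Fourier weight in degrees zero and one. The constant was improved in [12, 13]. This gives a converse for a balanced binary target that is a threshold of fair bits. We need one for arbitrary feature distributions, many classes and arbitrarily rare classes. The stability bounds for maximum entropy distributions in [14] depend on the dimension and do not provide it. Work on robust forecast aggregation [15] and on the accuracy of naive Bayes [16] concerns other losses and does not compare the two directions.

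Our contributions are the following.

- We show that the best guarantee in the causal direction is at least the best guarantee in the anticausal direction, and at most $C\log K$ times larger. The order $\log K$ is optimal. For the binary targets of [1], the ratio is bounded by a universal constant.
- We prove that every additive logistic model with independent covariates satisfies $I(X;Y)\le C\log K\sum_i I(X_i;Y)$. A corresponding Hellinger bound holds with no dependence on $K$.
- We show that the two possible mistakes have very different costs. Wrongly assuming the anticausal direction never lowers the promised gain, whereas wrongly assuming the causal direction can give infinite loss.
- We give one rule that is within $O(\log K)$ of optimal for all $2^n$ ways of dividing $n$ features into causes and effects.

Section 2 sets up the problem. Section 3 compares the two directions, Section 4 treats unknown directions, and Section 5 discusses the limits of the results. The proofs are in the appendix.

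## 2 Notation and preliminaries

### 2.1 Notation

The target $Y$ takes $K\ge2$ values, with probabilities $\pi(y)>0$. The features $X=(X_1,\dots,X_n)$ take values in arbitrary measurable spaces, so each $X_i$ may itself be a vector. Expert $i$ reports the law $P_i$ of $X_i$ and the conditional distribution $\kappa_i(y\mid x_i)$ of the target, which averages to $\pi$. We write

$$
\ell_i(x_i,y)=\frac{\kappa_i(y\mid x_i)}{\pi(y)},\qquad Q=\bigotimes_i P_i,\qquad R=Q\otimes\pi,\qquad S=\sum_{i=1}^n I(X_i;Y).
$$

Logarithms are natural, $D$ is the Kullback–Leibler divergence and $\mathrm{TV}$ is the total variation distance. The letter $C$ denotes a universal constant that may change between occurrences.

In the **causal direction** the graph has the edges $X_i\to Y$. Let $\mathcal C$ be the set of joint laws that have the reported marginals and independent features. In the **anticausal direction** the edges are $Y\to X_i$. The features are then independent given $Y$, which leaves the single law

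$$
A(dx,y)=\pi(y)\prod_i\ell_i(x_i,y)\,Q(dx).
$$

We denote its feature marginal by $A_X$. Except in Section 4.2, we assume that $\mathcal C$ is nonempty, since otherwise the data already exclude one direction.

### 2.2 The guaranteed gain of a merged predictor

A merged predictor is any conditional distribution $r(y\mid x)$, and it may depend on the reports in any way. Its *gain* under a law $P$, and the *value* of a set $\mathcal P$ of laws, are

$$
G(P,r)=\mathbb E_P\log\frac{r(Y\mid X)}{\pi(Y)},\qquad V(\mathcal P)=\sup_r\inf_{P\in\mathcal P}G(P,r).
$$

The gain is the reduction in log loss compared with predicting $\pi$. Expert $i$ alone gains $I(X_i;Y)$. We compare $V_{\rm causal}=V(\mathcal C)$ with $V_{\rm anticausal}=V(\{A\})$. Neither quantity refers to a particular merging method.

## 3 Known causal direction

### 3.1 The causal direction

CMAXENT takes $Q$ as the law of the causes and then maximises the conditional entropy of $Y$. The following is an instance of the known duality between maximum entropy and minimax prediction [5, 6, 7].

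**Proposition 1 (Optimal predictor in the causal direction).** *We have $V_{\rm causal}=\min_{P\in\mathcal C}I_P(X;Y)$. The CMAXENT predictor attains this value, and it is the only optimal predictor up to $Q$-null sets.*

### 3.2 The anticausal direction

Here CMAXENT returns $A$. Its predictor is naive Bayes,

$$
r_{\rm NB}(y\mid x)\propto\pi(y)\prod_i\ell_i(x_i,y).
$$

Wherever such a normalising sum vanishes, we predict $\pi$.

**Proposition 2 (Gain of naive Bayes in both directions).** *We have*

$$
V_{\rm anticausal}=G(A,r_{\rm NB})=S-D(A_X\|Q)\ \ge\ (1-e^{-1})S,
$$

*and for every $P\in\mathcal C$,*

$$
G(P,r_{\rm NB})=S+D(Q\|A_X).
$$

*Remark.* It follows that $V_{\rm causal}>V_{\rm anticausal}$ unless $A_X=Q$. For a binary target, the predictions of two informative experts are positively correlated under $A$. The inequality is therefore strict as soon as two experts are informative.

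### 3.3 Information in additive logistic models

Suppose for now that the feature spaces are finite. An *additive model* is a law $P(x,y)=Q(x)\kappa(y\mid x)$ with

$$
\kappa(y\mid x)\propto\exp\Big(\sum_i f_i(x_i,y)\Big)
$$

for arbitrary real functions $f_i$. Every strictly positive CMAXENT solution in the causal direction has this form. For a law $P$ with marginals $Q$ and $\pi$, let

$$
\delta(P)=\mathbb E_R\big(\sqrt{dP/dR}-1\big)^2
$$

be its squared Hellinger distance from independence of $X$ and $Y$.

**Theorem 3 (Joint information is controlled by individual information).** *Every additive model satisfies*

$$
\delta(P)\le C\sum_i I_P(X_i;Y)\qquad\text{and}\qquad I_P(X;Y)\le C\log K\sum_i I_P(X_i;Y).
$$

The constant does not depend on the number of features, their distributions, the coefficients or the class probabilities.

The marginals determine the expectation of every function $\sum_i g_i(x_i,y)$. The proof builds such a function by clipping the log odds of each class at a scale chosen for that class. The difficulty is that $Y$ is selected after $X$ is seen, so among many classes the selected one might have a very atypical clipped score. A union bound would make the estimate depend on $K$. Lemma 12 gives a tail bound for the selected score that does not.

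### 3.4 How large is the difference?

We can now state the main result, for arbitrary feature spaces.

**Theorem 4 (Value of the causal direction).** *For all reports that are compatible with the causal direction,*

$$
(1-e^{-1})\,S\ \le\ V_{\rm anticausal}\ \le\ S\ \le\ V_{\rm causal}\ \le\ C\,S\log K.
$$

*In particular, $V_{\rm anticausal}\le V_{\rm causal}\le C\log K\cdot V_{\rm anticausal}$.*

**Proposition 5 (Sharpness).** *The constant $1-e^{-1}$ cannot be increased, even for $K=2$. For every $K\ge3$ there are two experts with*

$$
V_{\rm causal}\ \ge\ \tfrac12\log_2(K/2)\cdot V_{\rm anticausal}>0.
$$

The largest ratio of the two values over all problems with $K$ classes is thus $\Theta(\log K)$. For bounded losses, such as classification error, the Hellinger bound gives a limit that is free of $K$.

**Corollary 6 (Bounded losses).** *For a loss with values in $[0,1]$, no decision rule can guarantee, over $\mathcal C$, an improvement of more than $C\sqrt S$ on the best constant decision.*

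## 4 Unknown causal direction

### 4.1 One unknown direction for all features

Suppose the features are either all causes or all effects, and we are not told which.

**Theorem 7 (Naive Bayes is minimax).** *We have $V(\mathcal C\cup\{A\})=V_{\rm anticausal}$, and naive Bayes attains this value. Under every $P\in\mathcal C$ it gains at least $V_{\rm causal}/(C\log K)$. In contrast, there are two experts with binary features and a binary target for which every predictor that is optimal in the causal direction has gain $-\infty$ under $A$.*

### 4.2 An unknown direction for each feature

In the medical example of [1], some features are risk factors and others are symptoms. Let $J\subseteq\{1,\dots,n\}$ index the causes. Define $\mathcal P_J$ as the set of laws with the reported marginals that are Markov to the graph with $X_i\to Y$ for $i\in J$ and $Y\to X_i$ for $i\notin J$. Consider the logarithmic pool [17]

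$$
r_{1/2}(y\mid x)\propto\pi(y)\prod_i\sqrt{\ell_i(x_i,y)}.
$$

The exponent is $1/2$ however many experts there are.

**Theorem 8 (One rule for all orientations).** *For every $J$ and every $P\in\mathcal P_J$,*

$$
G(P,r_{1/2})\ \ge\ \frac{V(\mathcal P_J)}{C\log K}.
$$

## 5 Discussion

Measured by guaranteed log loss, the asymmetry anticipated in [1] does not depend on the merging method. The same experts support a stronger guarantee when their features are causes than when they are effects. The advantage is at most logarithmic in the number of classes, and a modeller who does not know the direction can hedge at a cost of at most that order.

Independence between the causes is needed for the upper bound. Let $X_1$ be uniform on $\{1,\dots,k\}$, let $Y$ be an independent fair sign, and set $X_2=X_1+Y$. Then $S\to0$ as $k\to\infty$. Yet the three bivariate laws force $Y=X_2-X_1$, so a modeller who knows them can guarantee the gain $\log2$.

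We have assumed that the reports are exact, and we have not determined the best constant $C$, even for $K=2$. Our bounds concern what can be guaranteed from the reports. The true mechanism may contain further interactions that only joint observations would reveal.

## A Four lemmas

In Appendices A–D the feature spaces are finite, and values of probability zero are discarded. A function of $x$ is *additive* if it is a sum of functions of single coordinates. The vector $X^{i\to x}$ is $X$ with its $i$th coordinate replaced by $x$. We write $\mathbb E[Z;\mathcal E]$ for $\mathbb E[Z\mathbf 1_{\mathcal E}]$, and $Z_+,Z_-$ for positive and negative parts. Constants $C_W$ may depend on a parameter $W$.

For an additive model $P$, put

$$
p(x,y)=\frac{\kappa(y\mid x)}{\pi(y)},\qquad \iota_y=\log p(\cdot,y),\qquad \mu_y=P(X\in\cdot\mid Y=y),\qquad \psi(w)=w\log w-w+1.
$$

Each difference $\iota_y-\iota_z$ is additive, and $\sum_y\pi(y)p(x,y)=1$ for all $x$. Inside expectations over $(X,Y)$ we write $\iota$ for $\iota_Y(X)$. The quantities

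$$
\delta_y=\mathbb E_Q\big(\sqrt{p(X,y)}-1\big)^2,\qquad S_y=\sum_i\mathbb E_Q\,\psi(\ell_i(X_i,y))
$$

average under $\pi$ to $\delta=\delta(P)$ and $S$. The product of the marginals of $\mu_y$ has divergence $S_y$ from $Q$. The variational formula for the divergence therefore gives

$$
\mathbb E_{\mu_y}g\le S_y+\log\mathbb E_Qe^{g}\qquad\text{for every additive }g.\tag{1}
$$

We will use the elementary bounds $\min(\log^2w,1)\le C(\sqrt w-1)^2$ and $(\sqrt w-1)^2\le\min(\psi(w),|w-1|)$.

**Lemma 9 (Clipping).** *Under a product measure $\mathbb P$, let $u=a+\sum_iu_i(X_i)$, where $0$ is a median of each $u_i$. Suppose $\beta=\mathbb P(|u|>1)\le1/100$. For $W\ge4$, let $[w]_W$ be $w$ clipped to $[-W,4]$, and let $T_W=a+\sum_i[u_i]_W$. Then:*

*(a) $\sum_i\mathbb P(|u_i|>2)\le16\beta\le1/(2e)$.*

*(b) $\mathbb ET_W^2\le C_W\,\mathbb E\min(u^2,1)$.*

*(c) For $W\ge6$ and $\alpha\ge0$,*

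$$
\mathbb ET_W\le-\tfrac12\mathbb P(u\le-\tfrac12)+\alpha+C\,\mathbb P(u>\alpha)^{1/2}+C/W.
$$

*Proof.* (a) Let primes denote an independent copy. Lévy's inequality for symmetric summands gives

$$
\mathbb P\big(\max_i|u_i-u_i'|>2\big)\le2\,\mathbb P(|u-u'|>2)\le4\beta.
$$

By independence, $\sum_i\mathbb P(|u_i-u_i'|>2)\le-\log(1-4\beta)\le8\beta$. Since $0$ is a median, $\mathbb P(|u_i|>2)\le2\,\mathbb P(|u_i-u_i'|>2)$.

(b) By (a), $T_W=u$ outside an event of probability at most $16\beta$. Thus $\mathbb P(|T_W|\le1)\ge1/2$. The centred summands are bounded by $2W$, so the Berry–Esseen theorem implies $\operatorname{Var}T_W\le C_W$. Chebyshev's inequality then gives $|\mathbb ET_W|\le C_W$.

Expanding the fourth moment now gives $\mathbb ET_W^4\le b\,\mathbb ET_W^2$ for some $b\ge1$ that depends only on $W$. Since $T_W^2\le\min(T_W^2,2b)+T_W^4/(2b)$, we obtain

$$
\mathbb ET_W^2\le4b\,\mathbb E\min(T_W^2,1)\le4b\big(\mathbb E\min(u^2,1)+16\beta\big).
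$$

Finally, $\beta\le\mathbb E\min(u^2,1)$.

(c) We always have $T_W\le T_4$. Moreover,

$$
T_W\le u\ \text{ if all }u_i\ge-W,\qquad T_W\le T_4-(W-4)\ \text{ otherwise}.\tag{2}
$$

In both cases $T_W\le\max(u,-1)+T_4^2/(W-5)$. Use this bound on $\{u\le\alpha\}$. On $\{u>\alpha\}$ use $T_W\le T_4$ and Cauchy–Schwarz. The claim follows because $\mathbb ET_4^2\le C$ by (b). ∎

**Lemma 10 (From conditional probabilities to the mean).** *There is a universal $\alpha_0>0$ with the following property. If $v$ is additive under a product measure $\mathbb P$, and $\mathbb P(v>0\mid X_i=x)\le\alpha_0$ for every $i$ and every value $x$ of positive probability, then $\mathbb Ev\le0$.*

*Proof.* Take $\alpha_0\le1/200$ and fix $\gamma>0$. Let $\sigma$ be the least number with $\mathbb P(v-\gamma<-\sigma)\le1/200$. Then $\sigma\ge\gamma$. The function $u=(v-\gamma)/\sigma$ satisfies the assumption of Lemma 9, and $\mathbb P(u\le-1)\ge1/200$.

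For each $(i,x)$, the events $\{u(X^{i\to x})\le0\}$, $\{u(X)\ge-1\}$ and $\{u_i(X_i)\le0\}$ have a common point. Evaluating there gives $u_i(x)\le1$. Hence $u\le T_W$, and Lemma 9(c) with $\alpha=0$ gives

$$
\mathbb Eu\le-1/400+C\sqrt{\alpha_0}+C/W.
$$

This is negative for small $\alpha_0$ and large $W$. Let $\gamma\to0$. ∎

**Lemma 11 (The effect of one feature does not average out).** *In an additive model, let $d_{i,x}=\mathrm{TV}(\kappa_i(\cdot\mid x),\pi)$. Then*

$$
\mathbb E_R\big[\,|p-1|\ \big|\ X_i=x\big]\le C\big(\sqrt\delta+d_{i,x}\big)^{1/2}.
$$

*Proof.* Let $X\sim Q$. Since $\mathrm{TV}(P,R)\le\sqrt\delta$, there is a value $x_0$ for which the random vector $\omega=\kappa(\cdot\mid X^{i\to x_0})$ satisfies $\mathbb E\,\mathrm{TV}(\omega,\pi)\le\sqrt\delta$. Let $\omega'=\kappa(\cdot\mid X^{i\to x})$. Then $\omega'\propto\omega e^{\varphi}$, where $\varphi=f_i(x,\cdot)-f_i(x_0,\cdot)$ is not random.

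Order the classes by increasing $\varphi$. Let $\Delta(k)$ be the mass of the first $k$ classes under $\omega$ minus their mass under $\omega'$. The ratio $\omega'/\omega$ is nondecreasing, so $\Delta\ge0$ and $\mathrm{TV}(\omega,\omega')=\max_k\Delta(k)$. Also $\mathbb E\Delta(k)\le s:=\sqrt\delta+d_{i,x}$ for each $k$.

Fix an integer $N\ge1$. For $0\le j\le N$, let $k_j$ be the least $k$ such that the first $k$ classes have $\pi$-mass at least $j/N$. Every $k$ has some $k_j\le k$ such that the classes $k_j+1,\dots,k$ have $\pi$-mass at most $1/N$. Therefore

$$
\mathrm{TV}(\omega,\omega')\le\sum_{j=0}^N\Delta(k_j)+\frac1N+\mathrm{TV}(\omega,\pi).
$$

It follows that $\mathbb E\,\mathrm{TV}(\omega',\pi)\le(N+3)s+1/N$. Optimise over $N$. ∎

The next lemma conditions on a best partial assignment. We borrow this device from arguments about spread families [18].

**Lemma 12 (Lower tail of the selected score).** *Let $X\sim Q$. Given $X$, let $Y=y$ have probability proportional to $\exp\big(a_y+b_y\sum_ig_i(X_i,y)\big)$, where $b_y>0$. Suppose the functions $h_i\ge\max(g_i,-1)$ satisfy, for every $y$ and every set $J$ of coordinates,*

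$$
\sum_iQ\big(g_i(X_i,y)<h_i(X_i,y)\big)\le\frac1{2e},\qquad \mathbb E_Q\exp\Big(-\sum_{i\notin J}h_i(X_i,y)\Big)\le\Lambda.
$$

*Then $\mathbb P\big(\sum_ih_i(X_i,Y)<-s\big)\le2\Lambda e^{-s}$ for all real $s$.*

*Proof.* We can generate $Y$ by adding independent Gumbel variables to the scores and taking the largest. Condition on these variables and absorb them into the $a_y$. Then $Y=Y(X)$ maximises the score.

Let $\mathcal E=\{x:\sum_ih_i(x_i,Y(x))<-s\}$, and assume $Q(\mathcal E)>0$. Choose a set $J$, possibly empty, and values $x_J$ that maximise $e^{-|J|}Q(\mathcal E\mid X_J=x_J)$. Write $Q'=Q(\cdot\mid X_J=x_J)$. Maximality gives

$$
Q(\mathcal E)\le e^{-|J|}Q'(\mathcal E),\qquad Q'(X_i=x\mid\mathcal E)\le e\,P_i(x)\quad(i\notin J).\tag{3}
$$

Put $s'=s-|J|$. Under $Q'$, the score of $y$ is $a'_y+b_y\Gamma_y$, where $a'_y$ is constant and $\Gamma_y=\sum_{i\notin J}g_i(X_i,y)$. Let $z$ maximise $a'_y-b_ys'$. This class is not random.

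On $\mathcal E$ we have $\Gamma_Y<-s'$, because $g_i\le h_i$ and $h_i\ge-1$. Hence, on $\mathcal E$,

$$
a'_z+b_z\Gamma_z\le a'_Y+b_Y\Gamma_Y<a'_Y-b_Ys'\le a'_z-b_zs',
$$

so that $\Gamma_z<-s'$. By (3), with probability at least $1/2$ under $Q'(\cdot\mid\mathcal E)$, we have $g_i(X_i,z)=h_i(X_i,z)$ for all $i\notin J$. Markov's inequality gives

$$
\tfrac12Q'(\mathcal E)\le Q\Big(\sum_{i\notin J}h_i(X_i,z)<-s'\Big)\le\Lambda e^{-s'}.
$$

Combine this with the first inequality in (3). ∎

## B Construction of the test function

Consider an additive model with $0<\delta\le\delta_0$, where $\delta_0$ is a sufficiently small universal constant. Set $\varepsilon=1/400$. The parameters $M\ge10$ and $W\ge6$ will be fixed as universal constants in Appendix C. Until then, $C$ depends on neither.

**Scales of the classes.** Let $\sigma_y$ be the least $\sigma\ge M$ with $Q(\iota_y<1-\sigma)\le\varepsilon$. Let $\mathcal B=\{y:\sigma_y>M\}$. For $y\in\mathcal B$, minimality gives $Q(\iota_y\le1-\sigma_y)\ge\varepsilon$, and so $\delta_y\ge\varepsilon/2$. Thus

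$$
\pi(\mathcal B)\le C\delta.\tag{4}
$$

**A reference class.** Choose a class $z$ with

$$
\delta_z\le4\delta,\qquad \mathbb E_P[p(X,z);Y\in\mathcal B]\le4\pi(\mathcal B),\qquad \pi(z)\ge\frac1{4K}.
$$

Such a class exists because each condition fails on a set of $\pi$-mass at most $1/4$. Put $L=-\iota_z$. Then

$$
\mathbb E_Q\min(L^2,1)\le C\delta,\quad \mathbb E_QL_-^2\le C\delta,\quad \mathbb E_P[L_-;Y\in\mathcal B]\le4\pi(\mathcal B),\quad L\ge-\log(4K).\tag{5}
$$

**The test function.** For each $y$, the function $u=(\iota_y+L)/\sigma_y$ is additive. Since $\mathbb E_Qe^{\iota_y}=1$,

$$
Q(|u|>1)\le\varepsilon+e^{1-M}+C\delta\le1/100.
$$

Decompose $u$ as in Lemma 9, with the dependence on $y$ left implicit. Let $T(\cdot,y)=T_W$ and $T^\circ(\cdot,y)=T_4$. Lemma 9(b) and (5) give

$$
\mathbb E_QT(X,y)^2\le C_W\ \text{ for all }y,\qquad \mathbb E_RT^2\le C_W\delta,\qquad \mathbb E_R(T^\circ)^2\le C\delta.\tag{6}
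$$

**Exceptional feature values.** Let $F(\theta)=\{(i,x):Q(L>1\mid X_i=x)>\theta\}$. Its mass is $|F(\theta)|=\sum_{(i,x)\in F(\theta)}P_i(x)$. Centred functions of different coordinates are orthogonal under $Q$, so

$$
\sum_i\operatorname{Var}Q(L>1\mid X_i)\le Q(L>1)\le C\delta.
$$

Chebyshev's inequality gives

$$
|F(\theta)|\le C\delta/\theta^2\qquad\text{for }\theta\ge\delta^{1/4}.\tag{7}
$$

Let $F=F(1/4)$, and let $\mathcal F$ be the event that $(i,X_i)\in F$ for some $i$. Then $Q(\mathcal F)\le|F|\le C\delta$.

**Clipping from above.** Fix $y$ and $(i,x)\notin F$. With $Q$-probability at least $1/5$, we have simultaneously $L(X^{i\to x})\le1$, $u(X)\ge-1$ and $u_i(X_i)\le0$. On this event, $\iota_y(X^{i\to x})\ge\sigma_y(u_i(x)-1)-1$. Therefore

$$
\ell_i(x,y)=\mathbb E_Q\,p(X^{i\to x},y)\ge\tfrac15\exp\big(\sigma_y(u_i(x)-1)-1\big).
$$

As $\sigma_y\ge10$, this implies

$$
\sigma_y\,(u_i(x)-4)_+\le\log_+\big(\ell_i(x,y)/2\big).\tag{8}
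$$

Define $U(x,y)=\sum_i\log_+(\ell_i(x_i,y)/2)$. From $w\log_+(w/2)\le C\psi(w)$ and (8),

$$
\mathbb E_{\mu_y}U(X,y)\le CS_y,\qquad \sigma_yT\ge\iota_y+L-U\ \text{ on }\mathcal F^c.\tag{9}
$$

**The lower tail on $\mathcal F$.** We claim that for all $v\ge0$,

$$
P(T+U<-v,\ \mathcal F)\le C_W\,\delta\,e^{-v/(2W)}.\tag{10}
$$

Let $c_i=\mathbb E_Q[u_i]_W$, and set

$$
g_i=\frac{u_i-c_i}{2W},\qquad h_i=\frac{\max(u_i,-W)-c_i}{2W},\qquad b_y=2W\sigma_y.
$$

The mechanism $\kappa(y\mid x)\propto\pi(y)e^{\sigma_yu}$ has the form required by Lemma 12, and $h_i\ge\max(g_i,-1)$. The first hypothesis of that lemma follows from Lemma 9(a). For the second, note that $h_i\ge([u_i]_W-c_i)/(2W)$. These lower bounds are centred, lie in $[-1,1]$ and have total variance at most $C_W$. So we can take $\Lambda=C_W$. All of this remains true for the other coordinates after any set of coordinates is fixed.

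Let $J$ be the set of $i$ with $(i,X_i)\in F$. By (8) and (6),

$$
2W\sum_{i\notin J}h_i(X_i,Y)\le T+U+C_W+2W|J|.
$$

Take a union bound over nonempty $J$ and over assignments $x_J$ with all $(i,x_i)\in F$. In each term, condition only on $X_J=x_J$ and apply Lemma 12. The left side of (10) is then at most

$$
C_W\,e^{-v/(2W)}\sum_{J\ne\emptyset}\ \sum_{x_J}e^{|J|}Q(X_J=x_J)\le C_W\,e^{-v/(2W)}\big(e^{e|F|}-1\big).
$$

Since $|F|\le C\delta$, this proves (10).

## C Proof of the Hellinger bound in Theorem 3

### C.1 Models close to independence

We first show that there is a universal $\eta>0$ such that every additive model satisfies

$$
\delta\le\eta\quad\Longrightarrow\quad\delta\le S/\eta.\tag{11}
$$

Otherwise there is a sequence of additive models with $0<\delta\to0$ and $S=o(\delta)$. The number of classes, the number of features and the feature spaces may all vary along it. We apply Appendix B with $M$ and $W$ held fixed along the sequence.

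**Step 1: the marginals bound the test.** Let $\mathcal D$ be either $\mathcal B$ or its complement. For $0<\lambda\le1/(2W)$, apply (1) to $\lambda(T-\mathbb E_QT)$ for each class. Using $e^w\le1+w+w^2$ on $[-1,1]$ and (6),

$$
\mathbb E_R[(p-1)T;Y\in\mathcal D]\le S/\lambda+C_W\lambda\delta.
$$

Letting $\lambda\to0$ slowly makes the right side $o(\delta)$.

**Step 2: the event $\mathcal F$ can be removed.** Pinsker's inequality gives $\sum_{i,x}P_i(x)d_{i,x}^2\le S$. By Lemma 11 and Hölder's inequality,

$$
\mathbb E_R[|p-1|;\mathcal F]\le C\big(|F|\,\delta^{1/4}+|F|^{3/4}S^{1/4}\big)=o(\delta).\tag{12}
$$

For any $s>0$, clipping $T$ to $[-s,s]$ shows that

$$
(p-1)T\ge-s|p-1|-pU-p(-T-U-s)_+-T^2/s.
$$

Hence (6), (9), (10) and (12) give

$$
\mathbb E_R[(p-1)T;Y\in\mathcal D,\mathcal F]\ge-o(\delta)-C_W\delta\big(e^{-s/(2W)}+1/s\big)
$$

for each fixed $s$. Since $s$ is arbitrary, subtracting this from Step 1 yields

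$$
\mathbb E_R[(p-1)T;Y\in\mathcal D,\mathcal F^c]\le o(\delta).\tag{13}
$$

**Step 3: the classes in $\mathcal B$ have mass $o(\delta)$.** For $y\in\mathcal B$ we have

$$
Q(u\le-\tfrac12)\ge\varepsilon-C\delta,\qquad Q(u>M^{-1/2})\le e^{1-\sqrt M}+C\delta.
$$

Also $|\mathbb E_Q[T(X,y);\mathcal F]|\le C_W\sqrt\delta$ by (6). Lemma 9(c) gives, uniformly in $y\in\mathcal B$,

$$
\mathbb E_Q[T(X,y);\mathcal F^c]\le-\frac\varepsilon2+\frac1{\sqrt M}+Ce^{-\sqrt M/2}+\frac CW+o(1).
$$

On the other hand, (5), (9) and $p\,\iota_-\le1$ give

$$
\mathbb E_P[T;Y\in\mathcal B,\mathcal F^c]\ge-\frac1M\,\mathbb E_P[\iota_-+L_-+U;Y\in\mathcal B]\ge-\frac{5\pi(\mathcal B)+CS}{M}.
$$

Now fix $M$ so that $M^{-1/2}+Ce^{-\sqrt M/2}+5/M\le\varepsilon/8$, and require $W$ to be large enough that $C/W\le\varepsilon/8$. Then (13) with $\mathcal D=\mathcal B$ gives $(\varepsilon/4-o(1))\pi(\mathcal B)\le o(\delta)$. Thus $\pi(\mathcal B)=o(\delta)$.

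**Step 4: the remaining classes give a contradiction.** For $y\notin\mathcal B$ we have $\sigma_y=M$. Let $\widehat L$ be $L$ clipped to $[-W,W]$. On $\mathcal F^c$,

$$
\iota-U-(-L-W)_+\ \le\ MT-\widehat L\ \le\ p-1+(MT^\circ-W+1)_+.\tag{14}
$$

The lower bound follows from (9). For the upper bound, suppose first that $L\le W$ and all $u_i\ge-W$. Then (2) gives $MT-\widehat L\le\iota\le p-1$. In every other case $MT-\widehat L\le MT^\circ-W$. This is immediate if $L>W$. If some $u_i<-W$, it follows from (2) and $M(W-4)\ge2W$.

Multiply the lower bound in (14) by $p$ and subtract the upper bound:

$$
(p-1)(MT-\widehat L)\ge\psi(p)-pU-\frac{pL_-^2}{W}-\frac{M^2(T^\circ)^2}{W-1}.\tag{15}
$$

We integrate (15) under $R$ over $\{Y\notin\mathcal B\}\cap\mathcal F^c$. By (12) and Step 3, the integral of $\psi(p)$ is at least

$$
\delta-2\pi(\mathcal B)-\mathbb E_R[|p-1|;\mathcal F]=\delta-o(\delta).
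$$

By (5), (6) and (9), the right side of (15) therefore integrates to at least $(1-CM^2/W)\delta-o(\delta)$.

On the left side, $\mathbb E_R[(p-1)\widehat L;\mathcal F^c]=0$, because $\widehat L$ and $\mathcal F$ depend only on $X$. Removing the classes in $\mathcal B$ changes this expectation by at most $2W\pi(\mathcal B)=o(\delta)$. By (13), the left side of (15) thus integrates to at most $o(\delta)$.

Fix $W$ large enough that also $CM^2/W\le1/2$. We obtain $\delta/2\le o(\delta)$, a contradiction. This proves (11).

### C.2 Removing the closeness assumption

Let $P$ be any additive model. For $\rho\in[0,1]$, let $P^\rho$ minimise $D(\cdot\|R)$ among laws with feature marginal $Q$ and the same $(X_i,Y)$ marginals as $\rho P+(1-\rho)R$.

The minimiser is unique by strict convexity. It is strictly positive, because a strictly positive feasible law exists and $w\log w$ has slope $-\infty$ at zero. Lagrange multipliers then show that it is an additive model.

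Clearly $P^0=R$. Also $P^1=P$. Indeed, $\log p$ is a function of $x$ plus $\sum_if_i(x_i,y)-\log\pi(y)$, so it has the same mean under every law $P'$ that is feasible for $\rho=1$. This gives $D(P'\|R)=D(P'\|P)+D(P\|R)$.

The path $\rho\mapsto P^\rho$ is continuous. If $\rho_k\to\rho$, then $P^\rho+(\rho_k-\rho)(P-R)$ is feasible for $\rho_k$ when $k$ is large. Every limit point of $P^{\rho_k}$ is therefore feasible and optimal for $\rho$, and so equals $P^\rho$.

By convexity, the sum of the individual informations under $P^\rho$ is at most $S$. If $S<\eta^2$, then (11) shows that $\delta(P^\rho)$ never equals $\eta$. It starts at zero, so $\delta(P)<\eta$, and (11) gives $\delta(P)\le S/\eta$. If $S\ge\eta^2$, then $\delta(P)\le2\le2S/\eta^2$. ∎

## D Proof of the information bound in Theorem 3

From now on $M$ and $W$ are fixed and absorbed into $C$. By Appendix C, it suffices to prove $I_P(X;Y)\le C(S+\delta\log K)$. We may assume $\delta>0$. Splitting at $p=e$ gives

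$$
I_P(X;Y)=\mathbb E_R\,\psi(p)\le C\delta+\mathbb E_P[\iota;\iota>1],\qquad R(\iota>1)\le P(\iota>1)\le C\delta.
$$

We have $\iota_y\le\log(1/\pi(y))$ and $w\log(1/w)\le\sqrt w$. So the classes with $\pi(y)<(\delta/K)^2$ contribute at most $\delta$ to $\mathbb E_P[\iota;\iota>1]$. All other classes satisfy $\iota_y\le2\log(K/\delta)$.

This finishes the proof if $\delta\ge\min(\delta_0,1/K)$. Otherwise Appendix B applies. Put $t=\log(1/\delta)$, so that the remaining classes satisfy $\iota_y\le4t$. We bound $\mathbb E_P[\iota;\iota>1]$ in three parts.

**The event $\mathcal F$.** Its contribution is at most

$$
\sum_{(i,x)\in F}P_i(x)\,\mathbb E_P\Big[\log\frac1{\pi(Y)}\,\Big|\,X_i=x\Big]\le\sum_{(i,x)\in F}P_i(x)\big(D(\kappa_i(\cdot\mid x)\|\pi)+\log K\big)\le S+C\delta\log K.
$$

**Classes outside $\mathcal B$.** Let $\mathcal E=\{\iota>1,\ Y\notin\mathcal B\}\cap\mathcal F^c$. By (5) and (9), $\iota\le MT+U+\log(4K)$ on $\mathcal E$. Young's inequality gives $2pMT\le p\iota+e^{2MT}$. Together they imply

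$$
\mathbb E_P[\iota;\mathcal E]\le\mathbb E_R[e^{2MT};\mathcal E]+C(S+\delta\log K).
$$

For each class, $T$ is a constant plus a sum of bounded independent variables under $Q$. Hence $\mathbb E_Qe^{2MT}\le\exp(2M\,\mathbb E_QT+C\operatorname{Var}_QT)$. Since $\mathbb E_QT^2\le C$, this gives

$$
\mathbb E_Q(e^{2MT}-1-2MT)\le C\,\mathbb E_QT^2.
$$

Using $e^w\le2+2(e^w-1-w)$ and (6), we conclude that $\mathbb E_R[e^{2MT};\mathcal E]\le2R(\mathcal E)+C\delta\le C\delta$.

**Classes in $\mathcal B$.** We show that every class with $\iota_y\le4t$ satisfies

$$
\mathbb E_{\mu_y}\iota_y\le C(S_y+\log K).\tag{16}
$$

Since $\mathbb E_{\mu_y}[\iota_y;\iota_y>1]\le\mathbb E_{\mu_y}\iota_y+1$, summing (16) over these classes in $\mathcal B$ with weights $\pi(y)$ and using (4) will complete the proof.

Write $\mu=\mu_y$ and $s=S_y+1$. Let $c>0$ be a small universal constant. If $s>ct$, then (16) follows from $\iota_y\le4t$. So assume $s\le ct$.

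Let $F'=F(\delta^{1/4})$, and let $N$ count the coordinates with $(i,X_i)\in F'$. By (7), $|F'|\le Ce^{-t/2}$. Applying (1) to $tN/2$ gives

$$
\gamma:=\mu(N\ge1)\le Cs/t,
$$

which is at most $1/2$ for small $c$. Write $\mu=(1-\gamma)\mu^0+\gamma\mu^1$, where $\mu^0$ and $\mu^1$ are $\mu$ conditioned on $N=0$ and on $N\ge1$. Terms involving $\mu^1$ are omitted if $\gamma=0$. Then

$$
\gamma\,\mathbb E_{\mu^1}\iota_y\le4\gamma t\le Cs,\qquad \gamma D(\mu^1\|Q)\le\gamma\big(4t+\log(1/\gamma)\big)\le Cs.\tag{17}
$$

Let $\nu$ be the product of the marginals of $\mu^0$. We bound $D(\nu\|Q)$ with the following scalar inequality. If $w=(1-\gamma)w_0+\gamma w_1$, with $w_0,w_1\ge0$ and $\gamma\le1/2$, then

$$
\psi(w_0)\le C\big(\psi(w)+\gamma\psi(w_1)\big).
$$

For $w_0>4$, this follows from $w\ge w_0/2$. For $w_0\le4$, combine

$$
\psi(w_0)\le C\min((w_0-1)^2,1),\qquad |w_0-1|\le2|w-1|+2\gamma|w_1-1|
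$$

with the bound $\min(\theta^2(a-1)^2,1)\le C\theta\psi(a)$, valid for $a\ge0$ and $\theta\in[0,1]$.

Apply the scalar inequality to the marginal densities and sum over the coordinates. The divergences of the marginals of $\mu^1$ sum to at most $D(\mu^1\|Q)$. So (17) gives

$$
D(\nu\|Q)\le Cs.
$$

For $1\le\tau\le t/4$, consider the additive function

$$
v=\iota_y+L-U(\cdot,y)-\tau-2.
$$

Let $x$ be a value of $X_i$ with positive probability under $\nu$. Then $(i,x)\notin F'$. If $X_i=x$, $v>0$ and $L\le1$, then $p(X,y)>e^\tau\ell_i(x,y)$. Markov's inequality gives

$$
Q(v>0\mid X_i=x)\le e^{-t/4}+e^{-\tau}\le2e^{-\tau}.
$$

Both $\nu$ and $Q$ are product measures, so conditioning on $X_i=x$ does not increase their divergence. Data processing for the event $\{v>0\}$ yields

$$
\nu(v>0\mid X_i=x)\le\frac{Cs+\log2}{\tau-\log2}.
$$

Take $\tau=C's$, with $C'$ large enough that this is at most $\alpha_0$. Then take $c$ small enough that $\tau\le t/4$. Lemma 10 gives $\mathbb E_\nu v\le0$. Since $v$ is additive, $\mathbb E_{\mu^0}v=\mathbb E_\nu v$. By (5) and (9),

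$$
\mathbb E_{\mu^0}\iota_y\le\tau+2+\log(4K)+2\,\mathbb E_\mu U(X,y)\le C(s+\log K).
$$

Together with (17), this proves (16) and Theorem 3. ∎

## E Proofs of the results on merging

The feature spaces are arbitrary again.

**Proof of Proposition 1.** The set $\mathcal C$ is convex and closed in total variation, and $I_P(X;Y)=D(P\|R)\le\log K$ on it. By [5, Theorems 2.1 and 2.2], it contains a minimiser $P^*$ of $D(\cdot\|R)$, and

$$
D(P\|R)\ge D(P\|P^*)+D(P^*\|R)\qquad\text{for all }P\in\mathcal C.
$$

The conditional $\kappa^*$ of $P^*$ is the CMAXENT predictor. It satisfies $G(P,\kappa^*)=D(P\|R)-D(P\|P^*)\ge I_{P^*}(X;Y)$. Conversely, every $r$ satisfies

$$
G(P^*,r)=I_{P^*}(X;Y)-\mathbb E_QD\big(\kappa^*(\cdot\mid X)\,\|\,r(\cdot\mid X)\big).
$$

This gives both the value and uniqueness. ∎

**Proof of Proposition 2.** Let $m(x)=\sum_y\pi(y)\prod_i\ell_i(x_i,y)=dA_X/dQ$. Every law $P$ with the reported marginals satisfies

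$$
G(P,r_{\rm NB})=S-\mathbb E_P\log m(X).
$$

The expectation is finite, since $m$ is bounded and $m(X)\ge\pi(Y)\prod_i\ell_i(X_i,Y)$. It equals $D(A_X\|Q)$ under $A$, and $-D(Q\|A_X)$ under any $P\in\mathcal C$. Naive Bayes is the true conditional under $A$, so it is optimal there.

For the lower bound we use a differential inequality of the kind familiar from submodular maximisation [19]. Let $(X,Y)\sim A$. Draw $X'$ independently of $X$ given $Y$, so that $(X',Y)$ has a law in $\mathcal C$. For $i\notin J$, conditional independence gives

$$
I(X_i;Y\mid X_J)=I(X_i;Y)-I(X_i;X_J)=I(X_i;Y)-I(X_i';X_J).
$$

The $X_i'$ are independent. Hence, for every $J$,

$$
\sum_iI(X_i';X_{J\setminus i})\le\sum_iI(X_i';X_J)\le I(X';X_J)\le I(Y;X_J).
$$

Now include each coordinate in $J$ independently with probability $\theta$, and let $g(\theta)=\mathbb E_JI(Y;X_J)$. Then

$$
g'(\theta)=\mathbb E_J\sum_iI(X_i;Y\mid X_{J\setminus i})\ge S-g(\theta).
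$$

Since $g(0)=0$, we get $V_{\rm anticausal}=g(1)\ge(1-e^{-1})S$. ∎

**Proof of Theorem 4.** Proposition 2 gives the first three inequalities. For the last, we show that some $P\in\mathcal C$ satisfies

$$
\delta(P)\le CS,\qquad D(P\|R)\le CS\log K.\tag{18}
$$

First suppose the feature spaces are finite. Take $P'\in\mathcal C$ and $\rho<1$. The law $\rho P'+(1-\rho)R$ is strictly positive. As in Appendix C.2, there is an additive model with the same $(X_i,Y)$ marginals, and its individual informations sum to at most $S$. This model satisfies (18) by Theorem 3. Any limit point as $\rho\to1$ lies in $\mathcal C$ and satisfies (18).

For general spaces, identify a law with feature marginal $Q$ with its conditional $\kappa\in L^2(Q)^K$. The conditionals that satisfy (18) form a bounded, closed and convex set, which is weakly compact. Membership in $\mathcal C$ is given by the weakly closed constraints

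$$
\mathbb E_Q[\kappa(y\mid X);X_i\in E]=\mathbb E_Q[\kappa_i(y\mid X_i);X_i\in E],
$$

one for each $i$, $y$ and measurable set $E$.

Finitely many of these constraints involve only finite partitions of the feature spaces. Passing to those partitions preserves causal compatibility and does not increase $S$. By the finite case, the constraints can be met within (18). By compactness, all the constraints can be met at once. ∎

**Proof of Proposition 5.** Let the $X_i$ be independent bits with mean $\alpha$, let $Y=\max_iX_i$, and put $q=1-(1-\alpha)^n$. Then $S\ge n\alpha\log(1/q)$. Under $A$, the event $\{X\ne0\}$ forces $Y=1$, so its indicator is sufficient for $Y$. This event has probability $q(1-(1-\alpha/q)^n)$. Bounding $V_{\rm anticausal}$ by the entropy of the indicator gives

$$
\limsup_{\alpha\to0}\ V_{\rm anticausal}/S\le1-(1-1/n)^n.
$$

The right side tends to $1-e^{-1}$ as $n\to\infty$.

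For the second claim, let $k=\lceil K/2\rceil$. Let $X_1,X_2$ be independent and uniform on $\{1,\dots,k\}$, and let $Y=X_1+X_2$, which has $2k-1$ values. The reports and independence determine $\mathbb E(Y-X_1-X_2)^2=0$, so $\mathcal C$ contains only this law. Hence $V_{\rm causal}=H(Y)\ge\log k$, while

$$
0<V_{\rm anticausal}\le S=2(H(Y)-\log k)\le2\log2.
$$

If $K$ is even, split one class in two with an independent coin. This leaves $S$ unchanged and cannot decrease $V_{\rm causal}$. ∎

**Proof of Corollary 6.** Under $R$, no rule beats the best constant decision. Under the law $P$ in (18), the risk of any rule differs from its risk under $R$ by at most $\mathrm{TV}(P,R)\le\sqrt{\delta(P)}\le C\sqrt S$. ∎

**Proof of Theorem 7.** No predictor gains more than $V_{\rm anticausal}$ under $A$. Naive Bayes gains exactly this under $A$, and at least $S$ under every $P\in\mathcal C$. The first two claims now follow from Theorem 4.

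For the last claim, let $Y$ be the maximum of two independent fair bits. The reports force $Y=1$ whenever $X\ne(0,0)$. Since $\pi(1)=3/4$, every causal law has $Y=0$ when $X=(0,0)$. By Proposition 1, every optimal causal predictor has $r(1\mid0,0)=0$. But $A(X=(0,0),Y=1)=1/12$. ∎

**Proof of Theorem 8.** Let $S_J$ and $m_J$ be $S$ and $m$ computed from the experts in $J$. Put $I_{J^c}=I_A(X_{J^c};Y)$. By Cauchy–Schwarz, the normalising sum of $r_{1/2}$ is at most $(m_Jm_{J^c})^{1/2}$.

Under $P\in\mathcal P_J$, the features in $J$ are independent, so $\mathbb E_P\log m_J\le0$ by Jensen's inequality. The pair $(X_{J^c},Y)$ has its anticausal law, so $\mathbb E_P\log m_{J^c}=S_{J^c}-I_{J^c}$. Therefore

$$
G(P,r_{1/2})\ge\tfrac12\big(S_J+I_{J^c}\big).
$$

Now choose a law for $(X_J,Y)$ as in (18), and draw the effects from their reported conditionals given $Y$. The resulting law lies in $\mathcal P_J$, and under it $X_J$ and $X_{J^c}$ are independent given $Y$. Hence

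$$
V(\mathcal P_J)\le I(X;Y)\le I(X_J;Y)+I_{J^c}\le CS_J\log K+I_{J^c}.
$$

Comparing the last two displays proves the theorem. ∎
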